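\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\vc}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Pl}{\ensuremath{(\mathrm{P1}_\lambda)}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Ex}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{How Many Positions Can Be Arbitrary Beyond the Square-Root Bottleneck?}
\author{Claude}
\date{Autonomous unpublished manuscript}
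\maketitle

\begin{abstract}
Kuppinger, Durisi, and B\"olcskei, 2010, studied sparse recovery in an $M\times N$ dictionary $[\vc A\;\vc B]$ when the $n_a$ nonzero positions in $\vc A$ are arbitrary and the $n_b$ nonzero positions in $\vc B$ are random. For coherence of order $1/\sqrt M$ and sufficiently incoherent $\vc A$, their theorem allows $n_a$ and $n_b$ of order $M/\log N$. It requires bounds on the spectral norms of $\vc A$ and $\vc B$, and random phases on all nonzero entries. We remove the spectral-norm conditions and the random phases on $\vc B$. We also raise $n_a$ to order $M\rho/\log N$ and, simultaneously, $n_b$ to order $M/\rho$, where $\rho=\log(N_b/n_b)$ and $N_b$ is the number of columns of $\vc B$. Recovery is by weighted $\ell_1$-minimization. In particular, the number of arbitrary positions can be proportional to $M$. The order $M\rho/\log N$ cannot be improved by any decoder, and the weight cannot be omitted.
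\end{abstract}

\section{Introduction}
Let $\vc D\in\CC^{M\times N}$ be a dictionary, that is, a matrix whose columns $\vc d_i$ have unit $\ell_2$-norm. Compressed sensing asks for the reconstruction of a sparse vector $\vc x$ from $\vc y=\vc D\vc x$. The two standard decoders are the combinatorial problem
\[
(\mathrm{P0})\quad \text{minimize } \norm{\vc x}_0\quad\text{subject to }\vc D\vc x=\vc y,
\]
where $\norm{\vc x}_0$ counts the nonzero entries, and basis pursuit
\[
(\mathrm{P1})\quad \text{minimize } \norm{\vc x}_1\quad\text{subject to }\vc D\vc x=\vc y.
\]
Both recover every $\vc x$ with $\norm{\vc x}_0<(1+1/d)/2$, where $d=\max_{i\ne j}|\vc d_i^H\vc d_j|$ is the coherence \cite{DE,GN}. By the Welch bound \cite{Welch},
\begin{equation}\label{eq:welch}
d^2\ge (N-M)/[M(N-1)],
\end{equation}
this guarantee stops at order $\sqrt M$ once $N\ge2M$. This limitation is known as the square-root bottleneck.

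Randomizing $\vc x$ overcomes it. For two orthonormal bases (ONBs), Cand\`es and Romberg \cite{CR} and Tropp \cite{Tropp} showed that the positions in one basis may even remain arbitrary. Kuppinger, Durisi, and B\"olcskei \cite{KDB,KDB2} extended this to general dictionaries $\vc D=[\vc A\;\vc B]$. They reach order $M/\log N$ both for the number $n_a$ of arbitrary positions in $\vc A$ and for the number $n_b$ of random positions in $\vc B$.

\paragraph*{Contributions}
We determine the order of the largest $n_a$ that is possible in this model. Write $\vc y=\vc A\vc x_a+\vc B\vc x_b$. As in \cite{NT,Li}, we allow a weight $\lambda>0$ in basis pursuit:
\[
\Pl\quad \text{minimize } \norm{\vc x_a}_1+\lambda\norm{\vc x_b}_1\ \ \text{subject to }\vc D\vc x=\vc y.
\]
Our main result, Theorem~\ref{thm:main}, contains the main theorem of \cite{KDB} up to absolute constants, as the case $\lambda=1$. It improves that theorem in three ways.
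\begin{enumerate}
\item There is no condition on the spectral norms of $\vc A$ and $\vc B$.
\item The convex program succeeds simultaneously for all values of $\vc x_b$ on the random positions.
\item Let $N_b$ be the number of columns of $\vc B$ and $\rho=\log(N_b/n_b)$. For $d=\mathcal O(1/\sqrt M)$ and sufficiently incoherent $\vc A$, one can have both
\[
n_a=\Theta(M\rho/\log N)\quad\text{and}\quad n_b=\Theta(M/\rho).
\]
\end{enumerate}
For the union of $M+1$ mutually unbiased ONBs, which is the example treated in \cite{KDB}, this raises $n_a$ from $\Theta(M/\log M)$ to $\Theta(M)$ with no loss in the order of $n_b$. Theorem~\ref{thm:converse} shows that the order $M\rho/\log N$ is optimal even for a decoder that is told the support. It also shows that unweighted basis pursuit cannot go beyond $n_a=\Theta(M/\log M)$.

\paragraph*{Notation}
Vectors and matrices are boldface, $\vc D^H$ is the conjugate transpose, and $\norm{\vc D}$ is the spectral norm. For an index set $\cI$, we write $\vc x_\cI$ and $\vc D_\cI$ for the corresponding entries and columns. The $k$th largest modulus among the entries of $\vc f$ is $\vc f^*_k$, with $\vc f^*_k=0$ if $\vc f$ has fewer than $k$ entries. The $\ell_p$-distance from a point to a set is $\dist_p$. Logarithms are natural. The letter $C$ denotes absolute constants that may differ between occurrences.

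Throughout, $\vc A$ has $N_a$ columns, indexed by $\cA$, and coherence $a$. Likewise, $\vc B$ has $N_b=N-N_a$ columns, indexed by $\cB$, and coherence $b$. The support of $\vc x$ is $\cT\cup\cS$. Here $\cT\subseteq\cA$ is an \emph{arbitrary} fixed set of size $n_a\ge1$, and $\cS\subseteq\cB$ is a uniformly \emph{random} set of size $n_b\ge1$.

\section{Brief Review of Earlier Results}
The result that we improve is the following.

\begin{thm}[{\cite[Thm.~2]{KDB}}]\label{thm:kdb}
Let $N>2$, $s\ge1$, and $\gamma\in[0,1]$. Suppose that $n_a+n_b<d^{-2}/2$,
\begin{equation}\label{eq:oldA}
6\sqrt{2n_ad^2s\log N}+2(n_a-1)a\le(1-\gamma)e^{-1/4},
\end{equation}
and
\begin{multline}\label{eq:oldB}
24\sqrt{n_bb^2s\log N}+\frac{4n_b}{N_b}\norm{\vc B}^2\\
+2\sqrt{\frac{n_b}{N_b}}\norm{\vc A}\norm{\vc B}\le\gamma e^{-1/4}.
\end{multline}
If the nonzero values of $\vc x$ have a continuous distribution, then (P0) recovers $\vc x$ with probability at least $1-N^{-s}$. If moreover
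\begin{equation}\label{eq:oldC}
n_a+n_b\le d^{-2}/[8(s+1)\log N]
\end{equation}
and all nonzero entries have independent uniform phases, then (P0) and (P1) both recover $\vc x$ with probability at least $1-3N^{-s}$.
\end{thm}

\paragraph*{Interpretation of Theorem~\ref{thm:kdb}}
Conditions \eqref{eq:oldA} and \eqref{eq:oldC} limit $n_a$ and $n_b$ to order $d^{-2}/\log N$. The spectral norms in \eqref{eq:oldB} arise because the proof bounds the deviation of the Gram matrix of $\vc D_{\cT\cup\cS}$ from the identity. The later guarantees of Pope, Bracher, and Studer \cite{PBS} for general pairs of dictionaries also rely on spectral norms and random phases.

More is known for two real ONBs with $d=\mathcal O(1/\sqrt M)$. Nguyen and Tran \cite[Thm.~2]{NT} use \Pl\ with random signs on $\cT$ and fixed values on $\cS$. They allow $n_b=\Theta(M)$, but require $n_a=\mathcal O(M/\log M)$ and $n_an_b=\mathcal O(M^2/\log^2M)$. Li \cite{Li} has a similar result for matrices with independent rows.

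Larger $n_a$ has been obtained for two ONBs in easier problems. The matrix Chernoff inequality \cite{TroppTail} gives linear independence of the selected columns for $n_a$ up to order $M\rho/\log M$. If $n_b\le M^{1-\epsilon}$ and $\cS$ is \emph{known} to the decoder, Bourgain's $\Lambda(p)$ theorem permits $n_a=\Theta(M)$; see \cite{IM}.

Linear sparsity is also known when \emph{all} positions are random. Chen \emph{et al.} prove it for randomly subsampled bounded unitary matrices and arbitrary values \cite{Chen1}. For random phases, they find the exact threshold for a class of dictionaries that includes incoherent tight frames of bounded redundancy \cite{Chen2}. These two theorems have no arbitrary part $\cT$. Our proof shares with them the aim of bounding the $\ell_1$-mass that a null vector can place on a random set.

\section{Main Results}
For $s\ge1$ and $L\le N$, put $\rho=\log(N_b/n_b)$ and
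\[
\Phi(L)=\sqrt{n_b\log\Bigl(e+\frac{L}{n_b\rho}\Bigr)}+\min\{n_b,\,s\log N\}.
\]
The proofs use $d$ only as an upper bound on inner products, so $d$ may be replaced by any larger number.

\begin{thm}\label{thm:main}
There is an absolute constant $c>0$ with the following property. Let $s\ge1$, and suppose that
\begin{align}
n_aa&\le1/2, & n_ad^2s\log N&\le c\,\rho,\label{eq:A}\\
n_b&\le N_b/3000, & b\,\Phi(N_b)&\le c.\label{eq:B}
\end{align}

(a) If, given $\cS$, the nonzero values of $\vc x$ have a joint density, then $\vc x$ is the unique solution of (P0) with probability at least $1-N^{-s}$.

(b) Let $\lambda>0$ satisfy
\begin{equation}\label{eq:lam}
\lambda\ge32d\sqrt{n_as\log N},\quad \lambda a\le d,\quad \lambda d\,\Phi(N_a)\le c.
\end{equation}
Let the phase factors $\sigma_i=x_i/|x_i|$, $i\in\cT$, be independent with mean zero. Then, with probability at least $1-N^{-s}$, the vector $\vc x$ is the unique solution of \Pl, simultaneously for all magnitudes on $\cT$ and all values on $\cS$.
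\end{thm}

\begin{IEEEproof}
The main step is the following lemma, which is proved in Appendix~\ref{app:lemma}. It concerns the sum of a matrix with small entries and a matrix of inner products of short vectors.

\begin{lem}\label{lem:key}
Let $n_b\le N_b/3000$. Let $\vc F=[\vc F_a\;\vc F_b]$ and $\vc K$ be fixed matrices of the same size, with rows indexed by $\cB$. Suppose that $\vc F_a$ and $\vc F_b$ have at most $N_a$ and $N_b$ columns, and entries of modulus at most $\mu_a$ and $\mu_b$, respectively. Suppose that $K_{ij}=\vc u_i^H\vc v_j$ for vectors $\vc u_i,\vc v_j\in\CC^M$ of $\ell_2$-norm at most $\sqrt\kappa$. Set
\[
\eta=\mu_a\Phi(N_a)+\mu_b\Phi(N_b)+\kappa s(\log N)/\rho.
\]
Then, with probability at least $1-N^{-2s}$, for every $\vc z$ the vector $\vc f=(\vc F+\vc K)\vc z$ satisfies
\[
\norm{\vc f_\cS}_1\le\tfrac18\norm{\vc f}_1+C_1\eta\norm{\vc z}_1,
\]
where $C_1\ge1$ is an absolute constant.
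\end{lem}

We take $c=1/(40C_1)$ and begin with part (b).

\emph{Step 1: Eliminating the arbitrary positions.}
By \eqref{eq:A} and Ger\v sgorin's theorem, all eigenvalues of $\vc D_\cT^H\vc D_\cT$ are at least $1/2$. Let $\vc D_\cT^\dagger=(\vc D_\cT^H\vc D_\cT)^{-1}\vc D_\cT^H$, and let $\vc P=\vc D_\cT\vc D_\cT^\dagger$ be the orthogonal projector onto the range of $\vc D_\cT$. Put $\omega_j=1$ for $j\in\cA$ and $\omega_j=\lambda$ for $j\in\cB$. Since $\lambda a\le d$, every $j\notin\cT$ has $\norm{\vc D_\cT^H\vc d_j}_2\le\sqrt{n_a}\,d\,\omega_j/\lambda$. Hence
\begin{equation}\label{eq:proj}
\norm{\vc P\vc d_j}_2\le\sqrt{2n_a}\,\frac{d\omega_j}{\lambda},\qquad
\norm{\vc D_\cT^\dagger\vc d_j}_2\le2\sqrt{n_a}\,\frac{d\omega_j}{\lambda}.
\end{equation}

Let $\vc D\vc h=\vc 0$ and set $\vc z=(\omega_jh_j)_{j\notin\cT}$. For $i\in\cB$, the identity $\lambda\vc d_i^H(\vc I-\vc P)\vc D\vc h=0$ reads
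\begin{equation}\label{eq:fixed}
z_i=-\!\!\sum_{j\notin\cT,\,j\ne i}\frac{\lambda}{\omega_j}\vc d_i^H\vc d_j\,z_j
+\sum_{j\notin\cT}(\vc P\vc d_i)^H\frac{\lambda\vc P\vc d_j}{\omega_j}\,z_j .
\end{equation}
Thus $\vc z_\cB=(\vc F+\vc K)\vc z$, where $\vc F$ and $\vc K$ depend on neither $\vc h$ nor $\cS$. By \eqref{eq:proj}, Lemma~\ref{lem:key} applies with $\mu_a=\lambda d$, $\mu_b=b$, and $\kappa=2n_ad^2$. Conditions \eqref{eq:A}--\eqref{eq:lam} give $\eta\le4c$. So, with probability at least $1-N^{-2s}$,
\begin{equation}\label{eq:mass}
\norm{\vc z_\cS}_1\le\tfrac14\norm{\vc z}_1\quad\text{for all }\vc h\in\ker\vc D.
\end{equation}

\emph{Step 2: The phases on $\cT$.}
This step is the usual random-phase argument of \cite{CR,Tropp}, applied to $\cT$ alone. For independent complex random variables with $|Y_l|\le c_l$, Hoeffding's inequality for the real and imaginary parts gives
\begin{equation}\label{eq:hoeff}
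\Prob\Bigl\{\Bigl|\sum_l(Y_l-\Ex Y_l)\Bigr|>t\Bigr\}\le4\exp\Bigl(-\frac{t^2}{4\sum_lc_l^2}\Bigr).
\end{equation}
For $j\notin\cT$, let $\xi_j=\boldsymbol\sigma^H\vc D_\cT^\dagger\vc d_j/\omega_j$. By \eqref{eq:lam} and \eqref{eq:proj}, we have $\norm{\vc D_\cT^\dagger\vc d_j/\omega_j}_2^2\le1/(256\,s\log N)$. Therefore $\Prob\{|\xi_j|>1/4\}\le4N^{-4s}$. As $N\ge3000$, all $|\xi_j|$ are at most $1/4$ with probability at least $1-N^{-2s}$. Every $\vc h\in\ker\vc D$ satisfies $\vc h_\cT=-\sum_{j\notin\cT}\vc D_\cT^\dagger\vc d_jh_j$. On this event, then,
\begin{equation}\label{eq:phase}
|\boldsymbol\sigma^H\vc h_\cT|=\Bigl|\sum_{j\notin\cT}\xi_jz_j\Bigr|\le\tfrac14\norm{\vc z}_1.
\end{equation}

\emph{Step 3: Proof of (b).}
The bounds \eqref{eq:mass} and \eqref{eq:phase} hold together with probability at least $1-2N^{-2s}\ge1-N^{-s}$. They involve only $\cS$ and $\boldsymbol\sigma$. Use $|x_i+h_i|\ge|x_i|+\operatorname{Re}(\bar\sigma_ih_i)$ on $\cT$ and $|x_i+h_i|\ge|x_i|-|h_i|$ on $\cS$. For $\vc h\in\ker\vc D$, this gives
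\begin{multline*}
\sum_j\omega_j(|x_j+h_j|-|x_j|)\\
\ge\operatorname{Re}(\boldsymbol\sigma^H\vc h_\cT)+\norm{\vc z}_1-2\norm{\vc z_\cS}_1\ge\tfrac14\norm{\vc z}_1.
\end{multline*}
Since $\vc D_\cT$ is injective, $\vc z=\vc 0$ forces $\vc h=\vc 0$. This proves (b).

\emph{Step 4: Proof of (a).}
Let $\cT'$ be either $\cT$ or $\cT\cup\{j\}$ with $j\in\cA\setminus\cT$. The eigenvalues of $\vc D_{\cT'}^H\vc D_{\cT'}$ are at least $1-n_aa\ge1/2$. Hence the projector $\vc P'$ onto the range of $\vc D_{\cT'}$ satisfies $\norm{\vc P'\vc d_i}_2^2\le2(n_a+1)d^2\le4n_ad^2$ for $i\in\cB$.

For $\vc h\in\ker\vc D$ supported in $\cT'\cup\cB$, the computation \eqref{eq:fixed} with $\vc P'$ in place of $\vc P$ gives $\vc h_\cB=(\vc F+\vc K)\vc h_\cB$. Now $\vc F_a$ is empty, and we may take $\mu_a=0$, $\mu_b=b$, and $\kappa=4n_ad^2$, so that $\eta\le5c$. Apply Lemma~\ref{lem:key} to each of the at most $N$ sets $\cT'$. With probability at least $1-N^{-s}$, all these null vectors satisfy
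\begin{equation}\label{eq:mass0}
\norm{\vc h_\cS}_1\le\tfrac14\norm{\vc h_\cB}_1.
\end{equation}

Fix an $\cS$ for which this holds, and let $\Lambda=\cT\cup\cS$. By \eqref{eq:mass0}, a null vector supported in $\cT'\cup\cS$ vanishes on $\cS$, and therefore vanishes everywhere. So $\vc D_\Lambda$ is injective, and its range contains no $\vc d_j$ with $j\in\cA\setminus\cT$.

Suppose that the range contains some $\vc d_j$ with $j\in\cB\setminus\cS$. Then there is a null vector $\vc h$ supported in $\Lambda\cup\{j\}$ with $h_j=1$, and \eqref{eq:mass0} gives $\norm{\vc h_\cS}_1\le1/3$. It follows that
\[
\norm{(\vc I-\vc P)\vc d_j}_2=\norm{(\vc I-\vc P)\vc D_\cS\vc h_\cS}_2\le1/3.
\]
But $\rho\le\log N$ and \eqref{eq:A} give $\norm{\vc P\vc d_j}_2^2\le2n_ad^2\le2c$. These two bounds contradict $\norm{\vc d_j}_2=1$.

We conclude as in \cite{CR,Tropp}. Let $\Lambda'\ne\Lambda$ with $|\Lambda'|\le|\Lambda|$. If the range of $\vc D_{\Lambda'}$ contained that of $\vc D_\Lambda$, a dimension count would give equal ranges and $|\Lambda'|=|\Lambda|$. A column outside $\Lambda$ would then lie in the range of $\vc D_\Lambda$, which we have excluded. So the vectors $\vc x_\Lambda$ for which $\vc y$ lies in the range of $\vc D_{\Lambda'}$ form a proper subspace. The union of these finitely many subspaces has probability zero, which proves (a).
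\end{IEEEproof}

\paragraph*{Interpretation of Theorem~\ref{thm:main}}
We first compare the hypotheses with those of Theorem~\ref{thm:kdb}. Since $a\le d$, condition \eqref{eq:oldA} implies $n_aa\le1/2$ and $n_ad^2s\log N\le1$. Since $\norm{\vc B}\ge1$, condition \eqref{eq:oldB} implies $n_b\le N_b/4$ and $n_bb^2s\log N\le1$. Condition \eqref{eq:oldC} implies $n_bd^2s\log N\le1$. Moreover, $\Phi(L)\le2\sqrt{n_bs\log N}$ when $n_b\le N_b/3000$. Up to absolute constants, therefore, \eqref{eq:oldA} and \eqref{eq:oldB} imply \eqref{eq:A} and \eqref{eq:B}, and together with \eqref{eq:oldC} they imply \eqref{eq:lam} for $\lambda=1$. We have not computed $c$, and we claim no improvement of the numerical constants.

The gain in order is described by the next statement.

\begin{cor}\label{cor}
Fix $s,C_0\ge1$. There is a $c_0>0$ such that the following holds for all large $M$. Suppose that $N\le M^{C_0}$, $d\le C_0/\sqrt M$, and $a\le C_0(\log N)/M$. If
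\begin{equation}\label{eq:region}
n_a\le\min\Bigl\{\frac1{2a},\frac{c_0M\rho}{\log N}\Bigr\},\quad
n_b\le\min\Bigl\{\frac{N_b}{3000},\frac{c_0M}{\rho}\Bigr\},
\end{equation}
then parts (a) and (b) of Theorem~\ref{thm:main} apply with $\lambda=\sqrt\rho$.
\end{cor}

\begin{IEEEproof}
Replace $d$ by $C_0/\sqrt M$. For small $c_0$, \eqref{eq:region} implies \eqref{eq:A} and the first inequality in \eqref{eq:lam}. For large $M$ we have $\lambda a\le C_0(\log N)^{3/2}/M\le d$, and \eqref{eq:welch} applied to $\vc A$ gives $N_a\le2M$. With $\tau=n_b\rho/M\le c_0$, we obtain
\begin{align*}
b\,\Phi(N_b)&\le C_0\sqrt{2\tau}+o(1),\\
\lambda d\,\Phi(N_a)&\le C_0\sqrt{\tau\log(e+2/\tau)}+o(1).
\end{align*}
Both are at most $c$ when $c_0$ is small and $M$ is large.
\end{IEEEproof}

\paragraph*{Three simple dictionaries}
First, take two ONBs with $d=\mathcal O(1/\sqrt M)$. For some $c'>0$, the region \eqref{eq:region} contains all pairs with
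\begin{equation}\label{eq:onb}
n_b\le c'M,\qquad n_a\le c'M\,\frac{\log(M/n_b)}{\log M}.
\end{equation}
Thus $n_b=\Theta(M)$ is compatible with $n_a=\Theta(M/\log M)$. Both numbers can be $\Theta(M\log\log M/\log M)$. If $n_b\le M^{1-\epsilon}$, then $c'\epsilon M$ positions can be arbitrary.

Second, let $M$ be a prime power and let $\vc D$ consist of $M+1$ ONBs with $d=1/\sqrt M$ \cite{GN}. Take $\vc A$ to be one of these bases. Then $a=0$, $N_b=M^2$, and $\log M\le\rho\le2\log M$ for $n_b\le M$. So \eqref{eq:region} allows $n_a=\Theta(M)$ together with $n_b=\Theta(M/\log M)$.

Third, modify either example by adding one row. With $\epsilon=1/\sqrt M$, append a zero to each column of $\vc A$, and replace each column $\vc d_j$ of $\vc B$ by $(\sqrt{1-\epsilon}\,\vc d_j,\sqrt\epsilon)$. The coherence grows by at most $\epsilon$, so the orders above are unchanged. However, $\norm{\vc B}^2\ge N_b/\sqrt M$, so \eqref{eq:oldB} confines Theorem~\ref{thm:kdb} to $n_b\le\sqrt M/4$.

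\paragraph*{Optimality}
Dirac combs are known to force a logarithmic loss when one support is arbitrary \cite{CR,TroppSS}. The following quantitative version of that observation is proved in Appendix~\ref{app:converse}.

\begin{thm}\label{thm:converse}
Let $M$ be a power of two, let $\vc A=\vc I_M$, and let $\vc B$ be any dictionary that contains the Walsh--Hadamard basis. Let $n_a\le M$ and $n_b\le N_b/2$. There is a set $\cT$ of size $n_a$ for which the following statements hold as $M\to\infty$.

(a) If $n_a\ge4M\rho/\log M$, then the columns of $\vc D_{\cT\cup\cS}$ are linearly dependent with probability $1-o(1)$.

(b) Suppose that $n_a\ge\sqrt M$ and $\lambda^2\le n_a(\log M)/(100M)$, and that the phases on $\cT$ are independent and uniform. Then, with probability $1-o(1)$, the vector $\vc x$ is not a solution of \Pl, whatever $\vc x_b$ is.
\end{thm}

When the columns are dependent, a decoder can recover at most one point on each line parallel to a null vector of $\vc D_{\cT\cup\cS}$. It then fails almost surely for values with a joint density, even if it knows $\cT$ and $\cS$. Hence the order $M\rho/\log N$ in \eqref{eq:region} cannot be improved. Since $n_b\le M$ is also necessary, the whole region \eqref{eq:onb} is optimal up to constants.

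Part (b) shows that the lower bound on $\lambda$ in \eqref{eq:lam} has the right order. In particular, (P1) fails for $n_a\ge100M/\log M$. For $N\gg M$, the remaining restriction $n_b\rho=\mathcal O(M)$ has the order familiar from Gaussian matrices; we do not claim that it is necessary for every dictionary.

\appendices

\section{Proof of Lemma~\ref{lem:key}}\label{app:lemma}
At each scale $k$ we approximate $\vc f$ by one of $e^{19k\rho}$ fixed vectors. A union bound then shows that $\cS$ contains few of the large entries of any of these vectors. Approximation at many scales by Maurey's empirical method is familiar from proofs of the restricted isometry property \cite{RV,HR}. The use of majorizing measures and covering estimates for random subsets goes back to Talagrand; see \cite{Tal}.

We use two published results. In both, $\vc g$ is a standard Gaussian vector in $\RR^n$, and $r$ ranges over the nonnegative integers.

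\emph{Majorizing measure theorem} \cite{Tal87}, \cite[Ch.~2]{Tal}. For every nonempty bounded $\cW\subset\RR^n$ there are sets $\cW_r\subseteq\cW$ with $|\cW_r|\le2^{2^r}$ and
\[
\sup_{\vc w\in\cW}\sum_{r\ge0}2^{r/2}\dist_2(\vc w,\cW_r)\le C\Ex\sup_{\vc w\in\cW}\langle\vc g,\vc w\rangle.
\]

\emph{Dual Sudakov inequality} \cite{PT}, \cite[Sec.~3.3]{LT}. For every seminorm $\norm{\cdot}_\circ$ on $\RR^n$ there are sets $\cE_r$ with $|\cE_r|\le2^{2^r}$ such that every point of the Euclidean unit ball lies within $\norm{\cdot}_\circ$-distance $C2^{-r/2}\Ex\norm{\vc g}_\circ$ of $\cE_r$.

The next lemma treats $\vc K$. It bounds the sum of the errors over all scales, which avoids a loss proportional to the number of scales.

\begin{lem}\label{lem:K}
There are sets $\cM_r\subset\CC^{N_b}$ with $|\cM_r|\le e^{3\cdot2^r}$ such that, whenever $\norm{\vc z}_1\le1$,
\[
\sum_{r\ge0}2^r\dist_\infty(\vc K\vc z,\cM_r)\le C\kappa\log N.
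\]
\end{lem}

\begin{IEEEproof}
By scaling, assume $\kappa=1$. Identify $\CC^M$ with $\RR^{2M}$. Let $\vc U$ have columns $\vc u_i$, and put
\[
\cW=\Bigl\{\sum_jz_j\vc v_j:\norm{\vc z}_1\le1\Bigr\},\qquad\norm{\vc w}_\circ=\norm{\vc U^H\vc w}_\infty.
\]
The two Gaussian expectations above are $\Ex\max_j|\vc v_j^H\vc g|$ and $\Ex\max_i|\vc u_i^H\vc g|$. Each maximum involves at most $N$ vectors of norm at most one, so both are at most $C\sqrt{\log N}$. With the corresponding sets $\cW_r$ and $\cE_r$, define
\[
\cM_r=\bigcup_{l=0}^r\vc U^H(\cW_r+2^{1-l}\cE_r).
\]
Then $|\cM_r|\le(r+1)4^{2^r}\le e^{3\cdot2^r}$.

Let $\vc w=\sum_jz_j\vc v_j$, so that $\vc K\vc z=\vc U^H\vc w$. Choose $\vc w_r\in\cW_r$ nearest to $\vc w$, and let $\epsilon_r=\norm{\vc w-\vc w_r}_2\le2$. Let $\theta_r$ be the smallest of the numbers $2^{1-l}$, $0\le l\le r$, that is at least $\epsilon_r$. Then $\theta_r\le2\epsilon_r+2^{1-r}$. Approximating $(\vc w-\vc w_r)/\theta_r$ by a point of $\cE_r$ gives
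\[
\dist_\infty(\vc K\vc z,\cM_r)\le C\theta_r2^{-r/2}\sqrt{\log N}.
\]
The sum in the lemma is therefore at most
\[
C\sqrt{\log N}\sum_{r\ge0}2^{r/2}(2\epsilon_r+2^{1-r})\le C\log N,
\]
where the last step is the majorizing measure theorem.
\end{IEEEproof}

Note that $8\le\rho\le\log N$. Define the scales
\[
k_0=\lceil s(\log N)/\rho\rceil,\qquad\cK=\{2^lk_0:l\ge0,\ 2^lk_0\le n_b\}.
\]
The set $\cK$ may be empty. We have $k_0\le2s(\log N)/\rho$, and $k\rho\ge s\log N$ for all $k\in\cK$. The following lemma treats one block of $\vc F$.

\begin{lem}\label{lem:F}
Let $\vc G$ have $N_b$ rows, at most $L\le N$ columns, and entries of modulus at most $\mu$. There are numbers $t_k\ge0$ and sets $\mathcal Z_k$, $k\in\cK$, with
\[
|\mathcal Z_k|\le e^{8k\rho},\qquad\sum_{k\in\cK}kt_k\le C\mu\,\Phi(L),
\]
and with the following property. Whenever $\norm{\vc z}_1\le1$ and $k\in\cK$, there is a $\tilde{\vc z}\in\mathcal Z_k$ such that at most $k$ entries of $\vc G(\vc z-\tilde{\vc z})$ exceed $t_k$ in modulus.
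\end{lem}

\begin{IEEEproof}
Assume $\mu>0$, since otherwise there is nothing to prove. Fix $k\in\cK$, and put
\[
\ell=\log(e+L/(k\rho)),\qquad m=\lceil k\rho/\ell\rceil.
\]
Then $1\le\ell\le\log N\le k\rho$. Let $\mathcal X$ consist of $\vc 0$ and the multiples of the standard basis vectors by $\pm\sqrt2$ and $\pm\mathrm i\sqrt2$. Let $\mathcal Z_k$ be the set of averages of $m$ elements of $\mathcal X$, with repetitions allowed. Counting multisets and using $L/m\le\ell L/(k\rho)$, we get
\begin{align*}
\log|\mathcal Z_k|&\le\log\binom{4L+m}{m}\le m\log\bigl(e(1+4L/m)\bigr)\\
&\le m\bigl(\log(4e\ell)+\ell\bigr)\le4m\ell\le8k\rho.
\end{align*}

Every $\vc z$ with $\norm{\vc z}_1\le1$ lies in the convex hull of $\mathcal X$, so it is the mean of a random element of $\mathcal X$. Let $\tilde{\vc z}$ be the average of $m$ independent copies of this element. By \eqref{eq:hoeff}, each entry of $\vc G(\vc z-\tilde{\vc z})$ exceeds $t$ in modulus with probability at most $4\exp(-mt^2/(8\mu^2))$. Choose
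\[
t_k^2=8\mu^2\log(4N_b/k)/m.
\]
The expected number of entries exceeding $t_k$ is then at most $k$, so some realization of $\tilde{\vc z}$ has the required property.

Finally, let $\ell_0=\log(e+L/(n_b\rho))\ge1$. Since $k\le n_b$, we have $\ell\le\ell_0\log(en_b/k)$ and $\log(4N_b/k)\le2\rho\log(en_b/k)$. Hence
\[
kt_k\le4\mu\sqrt{k\ell_0}\,\log(en_b/k).
\]
The scales double and do not exceed $n_b$, so these bounds sum to at most $C\mu\sqrt{n_b\ell_0}\le C\mu\,\Phi(L)$.
\end{IEEEproof}

We now prove Lemma~\ref{lem:key}. By homogeneity, it suffices to consider $\norm{\vc z}_1=1$.

\emph{Approximation.}
Apply Lemma~\ref{lem:F} to $\vc F_a$ and to $\vc F_b$, and mark the resulting objects by superscripts. For $k\in\cK$, put $r(k)=\lfloor\log_2(k\rho)\rfloor$ and
\[
\cN_k=\vc F_a\mathcal Z_k^a+\vc F_b\mathcal Z_k^b+\cM_{r(k)}.
\]
These sets are deterministic, and $|\cN_k|\le e^{19k\rho}$. For each $\vc z$ and $k$, there is a $\vc p\in\cN_k$ such that
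\begin{equation}\label{eq:approx}
|f_i-p_i|\le\delta_k:=t_k^a+t_k^b+\dist_\infty(\vc K\vc z,\cM_{r(k)})
\end{equation}
for all $i$ outside an exceptional set $\mathcal J$ of size at most $2k$. The integers $r(k)$ are distinct, and $k\le2^{r(k)+1}/\rho$. Lemmas~\ref{lem:K} and~\ref{lem:F} therefore give
\begin{equation}\label{eq:delta}
\sum_{k\in\cK}k\delta_k\le C\eta.
\end{equation}

\emph{The random set.}
For $\vc p\in\cN_k$, let $\cI_k(\vc p)$ index the $\min\{802k,N_b\}$ entries of $\vc p$ of largest modulus, with ties broken by a fixed rule. Any $q$ given indices all belong to $\cS$ with probability at most $(n_b/N_b)^q=e^{-q\rho}$. Since $e^\rho\ge3000>46^2$,
\begin{align*}
\Prob\{|\cS\cap\cI_k(\vc p)|\ge48k\}&\le\binom{802k}{48k}e^{-48k\rho}\\
&\le(46e^{-\rho})^{48k}\le e^{-24k\rho}.
\end{align*}
By a union bound, the event
\begin{equation}\label{eq:event}
|\cS\cap\cI_k(\vc p)|<48k\quad\text{for all }k\in\cK,\ \vc p\in\cN_k
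\end{equation}
fails with probability at most
\[
\sum_{k\in\cK}e^{-5k\rho}\le\sum_{l\ge0}N^{-5s2^l}\le N^{-2s}.
\]
This event does not involve $\vc z$. We assume it from now on.

\emph{Comparison of the ordered entries.}
Fix $\vc z$ and $k\in\cK$, and take $\vc p$ and $\mathcal J$ as in \eqref{eq:approx}. Consider any $i\in\cS$ outside $\cI_k(\vc p)\cup\mathcal J$. If such an $i$ exists, then $|\cI_k(\vc p)|=802k$, so $\cI_k(\vc p)\setminus\mathcal J$ has at least $800k$ elements. Each of these elements $j$ satisfies
\[
|f_j|\ge|p_j|-\delta_k\ge|p_i|-\delta_k\ge|f_i|-2\delta_k.
\]
Hence $|f_i|\le\vc f^*_{800k}+2\delta_k$. By \eqref{eq:event}, fewer than $50k$ elements of $\cS$ lie in $\cI_k(\vc p)\cup\mathcal J$. Therefore
\begin{equation}\label{eq:rearr}
(\vc f_\cS)^*_{50k}\le\vc f^*_{800k}+2\delta_k.
\end{equation}

\emph{Summation.}
Every rank between $50k_0$ and $n_b$ lies in $[50k,100k)$ for some $k\in\cK$. So \eqref{eq:rearr} yields
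\begin{multline*}
\norm{\vc f_\cS}_1\le\min\{n_b,50k_0\}\norm{\vc f}_\infty\\
+\frac18\sum_{k\in\cK}400k\,\vc f^*_{800k}+100\sum_{k\in\cK}k\delta_k.
\end{multline*}
The first term is at most $C\eta$, because $\norm{\vc f}_\infty\le\mu_a+\mu_b+\kappa$ and $k_0\le2s(\log N)/\rho\le s\log N$. The second term is at most $\norm{\vc f}_1/8$, because the rank intervals $(400k,800k]$, $k\in\cK$, are disjoint. The third term is at most $C\eta$ by \eqref{eq:delta}. This proves Lemma~\ref{lem:key}.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}
Write $M=2^m$. Index the rows and the Walsh--Hadamard columns by $\mathbb F_2^m$, so that column $\xi$ has entries $(-1)^{\xi\cdot t}/\sqrt M$. Let $n>n_a/2$ be the largest power of two not exceeding $n_a$. Choose a subspace $\cV\subseteq\mathbb F_2^m$ of size $n$, and any $\cT\supseteq\cV$ of size $n_a$.

The annihilator $\cV^\perp$ has size $k=M/n$. Its $n$ cosets $\xi+\cV^\perp$ correspond to the $n$ characters $\chi(t)=(-1)^{\xi\cdot t}$ of $\cV$. The columns in such a coset sum to $(k/\sqrt M)\chi$ on $\cV$ and to zero elsewhere. We thus obtain a null vector $\vc h^\chi$ of $\vc D$ that equals $-\chi$ on $\cV\subseteq\cA$, equals $\sqrt M/k$ on the coset in $\cB$, and vanishes elsewhere. Note that $\norm{\vc h^\chi_\cB}_1=\sqrt M$.

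\emph{Part (a).}
It suffices to show that $\cS$ contains a whole coset with probability $1-o(1)$. The hypotheses give $k\rho\le\frac12\log M$ and $\log2\le\rho\le\frac14\log M$. Hence $k\le\log M$ and $n_b\ge M^{3/4}$. A given coset lies in $\cS$ with probability
\[
q=\prod_{l=0}^{k-1}\frac{n_b-l}{N_b-l}\ge e^{-k\rho}\Bigl(1-\frac k{n_b}\Bigr)^k\ge\frac{1-o(1)}{\sqrt M}.
\]
The factors $(n_b-l)/(N_b-l)$ decrease with $l$, so two distinct cosets both lie in $\cS$ with probability at most $q^2$. The number of cosets in $\cS$ therefore has mean $nq$ and variance at most $nq$. Since $n\ge M/\log M$, we have $nq\to\infty$. Chebyshev's inequality completes the proof of (a).

\emph{Part (b).}
Let $\theta_t$ be the phase of $x_t$, and put $X_\chi=\sum_{t\in\cV}\chi(t)\cos\theta_t$. The one-sided derivative of the objective of \Pl\ at $\vc x$ in the direction $\vc h^\chi$ is at most $\lambda\sqrt M-X_\chi$. We bound $\max_\chi X_\chi$ from below by the second moment method.

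Let $\varphi(u)=\Ex e^{u\cos\theta}$ for a uniform phase $\theta$. This function is even, and $\log\varphi(u)=u^2/4+\mathcal O(u^4)$ near zero. Put $u=\sqrt{(\log n)/n}$, so that $nu^4\to0$, and let $Z=\sum_\chi e^{uX_\chi}$. Two distinct characters agree on exactly half of $\cV$. Hence
\begin{align*}
\Ex Z&=n\varphi(u)^n=(1+o(1))\,n^{5/4},\\
\Ex Z^2&=n\varphi(2u)^n+n(n-1)\varphi(2u)^{n/2}\\
&=(1+o(1))\,(n^2+n^{5/2}).
\end{align*}
By Chebyshev's inequality, $Z\ge n^{5/4}/2$ with probability $1-o(1)$. On this event, some $\chi$ has $e^{uX_\chi}\ge n^{1/4}/2$. Since $n>n_a/2\ge\sqrt M/2$,
\[
X_\chi\ge\bigl(\tfrac14-o(1)\bigr)\sqrt{n\log n}\ge\bigl(\tfrac18-o(1)\bigr)\sqrt{n_a\log M}.
\]
By assumption, $\lambda\sqrt M\le\frac1{10}\sqrt{n_a\log M}$. For large $M$, the vector $\vc h^\chi$ is therefore a feasible direction of strict descent, which proves (b).\hfill$\blacksquare$

\begin{thebibliography}{99}
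\bibitem{DE} D.~L. Donoho and M.~Elad, ``Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~100, 2003.
\bibitem{GN} R.~Gribonval and M.~Nielsen, ``Sparse representations in unions of bases,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, 2003.
\bibitem{Welch} L.~R. Welch, ``Lower bounds on the maximum cross correlation of signals,'' \emph{IEEE Trans. Inf. Theory}, vol.~20, 1974.
\bibitem{CR} E.~J. Cand\`es and J.~Romberg, ``Quantitative robust uncertainty principles and optimally sparse decompositions,'' \emph{Found. Comput. Math.}, vol.~6, 2006.
\bibitem{Tropp} J.~A. Tropp, ``On the conditioning of random subdictionaries,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~25, 2008.
\bibitem{KDB} P.~Kuppinger, G.~Durisi, and H.~B\"olcskei, ``Where is randomness needed to break the square-root bottleneck?'' arXiv:1004.3878, 2010.
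\bibitem{KDB2} P.~Kuppinger, G.~Durisi, and H.~B\"olcskei, ``Uncertainty relations and sparse signal recovery for pairs of general signal sets,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.
\bibitem{NT} N.~H. Nguyen and T.~D. Tran, ``Exact recoverability from dense corrupted observations via $\ell_1$-minimization,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013; arXiv:1102.1227.
\bibitem{Li} X.~Li, ``Compressed sensing and matrix completion with constant proportion of corruptions,'' \emph{Constr. Approx.}, vol.~37, 2013.
\bibitem{PBS} G.~Pope, A.~Bracher, and C.~Studer, ``Probabilistic recovery guarantees for sparsely corrupted signals,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
\bibitem{TroppTail} J.~A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol.~12, 2012.
\bibitem{IM} A.~Iosevich and A.~Mayeli, ``Uncertainty principles, restriction, Bourgain's $\Lambda_q$ theorem, and signal recovery,'' \emph{Appl. Comput. Harmon. Anal.}, 2025.
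\bibitem{Chen1} Z.~Chen, Y.~Zhang, Y.~Ji, Z.~Dong, and W.~Liu, ``A linear sparsity guarantee on random supports for subsampled unitary matrices,'' arXiv:2612.01557.
\bibitem{Chen2} Z.~Chen, Y.~Zhang, Y.~Ji, Z.~Dong, and W.~Liu, ``A projection criterion for Gaussian phase transitions in basis pursuit,'' arXiv:2612.44452.
\bibitem{TroppSS} J.~A. Tropp, ``On the linear independence of spikes and sines,'' \emph{J. Fourier Anal. Appl.}, vol.~14, 2008.
\bibitem{RV} M.~Rudelson and R.~Vershynin, ``On sparse reconstruction from Fourier and Gaussian measurements,'' \emph{Comm. Pure Appl. Math.}, vol.~61, 2008.
\bibitem{HR} I.~Haviv and O.~Regev, ``The restricted isometry property of subsampled Fourier matrices,'' in \emph{Proc. ACM-SIAM Symp. Discrete Algorithms}, 2016.
\bibitem{Tal} M.~Talagrand, \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, 2014.
\bibitem{Tal87} M.~Talagrand, ``Regularity of Gaussian processes,'' \emph{Acta Math.}, vol.~159, 1987.
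\bibitem{PT} A.~Pajor and N.~Tomczak-Jaegermann, ``Subspaces of small codimension of finite-dimensional Banach spaces,'' \emph{Proc. Amer. Math. Soc.}, vol.~97, 1986.
\bibitem{LT} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.
\end{thebibliography}

\end{document}
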